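\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}
\title{On the limits of local convergence for metrically regular generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and Silva showed that Newton's method for a strongly regular generalized equation $f(x)+F(x)\ni0$ converges quadratically under a majorant condition, which controls $f'$ only along rays from the solution. They asked what happens under metric regularity. We prove that no method based on evaluations of $f$ and $f'$, deterministic or randomized, then guarantees any order of convergence above one, even for one equation in two unknowns. In infinite dimension, no prescribed superlinear rate can be guaranteed. We also find the optimal starting radius when $f'$ is $L$-Lipschitz and $F$ has closed convex graph and maps a Hilbert space into a reflexive space. If the Lipschitz condition and metric regularity with modulus $\lambda$ hold up to the radius $2/(\lambda L)$, the threshold is $1/(\sqrt2\lambda L)$. Below it, $O(\log\log(1/\varepsilon))$ evaluations give residual $\varepsilon$ in any dimension. Above it, every method needs, in the worst case, a number of evaluations exponential in the dimension.
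\end{abstract}

\section{Introduction}
This paper concerns the generalized equation
\begin{equation}\label{eq:ge}
f(x)+F(x)\ni0 .
\end{equation}
Here $f:\Omega\to Y$ is a $C^1$ function on an open subset $\Omega$ of $X$, the mapping $F:X\rightrightarrows Y$ has closed graph, and $X$, $Y$ are real Banach spaces. Josephy's version of Newton's method \cite{Josephy} takes $x_{k+1}$ from the set $N(x_k)$, where
\begin{equation}\label{eq:N}
N(x):=\{z\in X:\ f(x)+f'(x)(z-x)+F(z)\ni0\}.
\end{equation}

Ferreira and Silva \cite{FS} analyze this iteration near a solution $\bar x$ under two hypotheses. One is Robinson's strong regularity \cite{Robinson80}, with modulus $\lambda$. The other is a majorant condition, going back to \cite{Wang, Ferreira}, whose basic instance is
\begin{equation}\label{eq:radial}
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le K(1-\tau)\|x-\bar x\|,\qquad \tau\in[0,1].
\end{equation}
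Although \eqref{eq:radial} restricts $f'$ only along rays from $\bar x$, it gives the same conclusion as Lipschitz continuity: quadratic convergence on a ball of radius at most $2/(3K)$, the classical sharp radius of Newton's method \cite{TW}. The paper \cite{FS} closes by proposing to replace strong regularity with metric regularity.

Under metric regularity $N(x)$ may have many points near $\bar x$, and the known results are of two kinds. Those of the first kind say that \emph{some} Newton sequence converges rapidly to $\bar x$; see \cite{Dontchev, DR13}, and \cite{WO} for a version that controls $f'$ only relative to $\bar x$. Those of the second kind give a rule for choosing the next iterate, usually by taking a short step; see \cite{Robinson72, RYLW, Nesterov, PT} and the related semilocal theorems in \cite{ANN, CDPRV}. Their quadratic rates rest on conditions that compare $f'$ at arbitrary pairs of points. This leaves the question whether any rule can find a quadratically convergent sequence under \eqref{eq:radial}.

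Our main result, Theorem~\ref{th:main}, says that none can, whether or not it is of Newton type. We construct a random function $f:\R^2\to\R$ that satisfies \eqref{eq:radial} and has nowhere vanishing gradient. Almost surely, the $k$-th point of any given method stays at distance at least $k^{-O(k)}$ from its zero set. This holds from arbitrarily close starting points, although quadratically convergent Newton sequences exist. In infinite-dimensional Hilbert space the error can exceed any prescribed superlinear sequence. There the worst-case cost of accuracy $\varepsilon$ from a close starting point has order exactly $\log(1/\varepsilon)$, in place of $\log\log(1/\varepsilon)$.

It is then natural to return to the Lipschitz condition, with $K=\lambda L$, and ask how large the radius can be. Theorem~\ref{th:lip} answers this when $X$ is a Hilbert space, $Y$ is reflexive, $F$ has convex graph, and the hypotheses hold up to the radius $2/K$. This class includes underdetermined equations and systems of equalities and inequalities, but not variational inequalities in general. The threshold is $1/(\sqrt2K)$, which exceeds $2/(3K)$. From any smaller distance an explicit algorithm converges R-quadratically, at a cost independent of the dimension. From any larger distance the worst-case cost of every method is exponential in the dimension. To our knowledge neither theorem was known.

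Several ingredients are borrowed. Nested perturbations are classical in lower bounds for scalar root finding \cite{Sikorski, ST}, and hiding a feature in a small region is classical in oracle complexity \cite{NY}. The new point in Theorem~\ref{th:main} is to combine them without violating \eqref{eq:radial}. The recent lower bounds in \cite{JR, YG} concern smooth problems over a prescribed number of steps or in a global phase, rather than the asymptotic order. Our algorithm uses the modified Gauss--Newton model of \cite{Nesterov}, and its analysis uses the two-point inequalities of \cite{Wells, LeGruyer}.

The paper is arranged as follows. Section~\ref{sec:prelim} fixes the definitions and records a perturbation lemma. Section~\ref{sec:main} states the main result, the construction is given in Section~\ref{sec:constr}, and the proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:lip} treats the Lipschitz case, and Section~\ref{sec:final} lists what remains open.

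\section{Preliminaries}\label{sec:prelim}
We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls, $\gph F$ for the graph of $F$, and $d(x,S)$ for the distance from a point to a set, with $d(x,\varnothing)=\infty$. As in \cite{FS}, the partial linearization and the linearization error are
\[
L_f(x,z):=f(x)+f'(x)(z-x)+F(z),\qquad E_f(x,z):=f(z)-f(x)-f'(x)(z-x).
\]
If $\bar x$ solves \eqref{eq:ge} and $z\in N(x)\cap\Omega$, then
\begin{equation}\label{eq:incl}
-E_f(x,\bar x)\in L_f(x,\bar x),\qquad E_f(x,z)\in f(z)+F(z)=L_f(z,z).
\end{equation}
Since we discuss radii, the neighborhoods in the definition of regularity must be specified.

\begin{definition}\label{def:mr}
Let $\bar x$ solve \eqref{eq:ge}, $\lambda>0$ and $R\in(0,\infty]$. We call $f+F$ metrically regular at $\bar x$ with modulus $\lambda$ and radius $R$ if $B(\bar x,R)\subset\Omega$ and
\[
d\big(z,\{z':\ v\in L_f(\bar x,z')\}\big)\le\lambda\|u-v\|
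\]
whenever $z\in B(\bar x,R)$, $u,v\in B(0,R/\lambda)$ and $u\in L_f(\bar x,z)$.
\end{definition}

\begin{remark}\label{rem:mr}
Let $F\equiv-C$ for a closed convex cone $C$. Suppose that every $y\in Y$ lies in $f'(\bar x)h-C$ for some $h$ with $\|h\|\le\lambda\|y\|$, as in \cite{Robinson72}. Then the inequality above holds with no restriction on the size of $z,u,v$. In particular, this is so for a scalar equation on a Hilbert space, with $\lambda=1/\|f'(\bar x)\|$.
\end{remark}

\begin{definition}\label{def:method}
A method generates points $x_1,x_2,\ldots$ from a starting point $x_0$, where $x_{k+1}$ is a measurable function of $f(x_0),f'(x_0),\ldots,f(x_k),f'(x_k)$ and of a random seed independent of $f$. It may use full knowledge of $X$, $Y$, $F$, $x_0$ and the constants in the hypotheses. Computing one pair $f(x),f'(x)$ counts as one evaluation.
\end{definition}

The next lemma is a form of the Lyusternik--Graves theorem \cite{DRbook}. It takes the place of the Banach perturbation lemma used in \cite{FS}.

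\begin{lemma}\label{lem:graves}
Let $f+F$ be metrically regular at $\bar x$ with modulus $\lambda$ and radius $R$. Let $x\in B(\bar x,R)$, and suppose that $\lambda\|f'(\cdot)-f'(\bar x)\|\le b<1$ on the segment $[\bar x,x]$. Let $w\in L_f(x,z)$ and $\delta:=\lambda\|w\|/(1-b)$. If $\|x-\bar x\|+\|z-x\|+\delta<R$, then $d(z,N(x))\le\delta$.
\end{lemma}
\begin{proof}
Put $g(y):=f(\bar x)+f'(\bar x)(y-\bar x)-f(x)-f'(x)(y-x)$. Then $\lambda g$ is $b$-Lipschitz and $\lambda\|g(x)\|\le b\|x-\bar x\|$. Moreover, $g(z)+w\in L_f(\bar x,z)$, and $y\in N(x)$ if and only if $g(y)\in L_f(\bar x,y)$.

Take $\mu>1$ so close to $1$ that $\mu b<1$ and $\delta':=\mu\lambda\|w\|/(1-\mu b)$ satisfies the inequality assumed for $\delta$. Starting from $z_0=z$, Definition~\ref{def:mr} gives points with
\[
g(z_j)\in L_f(\bar x,z_{j+1}),\qquad \|z_{j+1}-z_j\|\le\mu\lambda\|w\|(\mu b)^j .
\]
The definition applies at each step, because $z_j\in B[z,\delta']\subset B(\bar x,R)$, while $\lambda\|g(z)+w\|$ and $\lambda\|g(z_j)\|$ are at most $\|x-\bar x\|+\|z-x\|+\delta'<R$. As $\gph F$ is closed, $\{z_j\}$ converges to a point of $N(x)\cap B[z,\delta']$. Now let $\mu\downarrow1$.
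\end{proof}

\section{Loss of quadratic convergence under the majorant condition}\label{sec:main}
We first recall the smoothness hypothesis of \cite{FS}.

\begin{definition}
Let $B(\bar x,R)\subset\Omega$. A $C^2$ function $\psi:[0,R)\to\R$ with $\psi(0)=0$, $\psi'(0)=-1$ and $\psi'$ strictly increasing is a majorant for $f$ at $\bar x$ with modulus $\lambda$ if
\begin{equation}\label{eq:maj}
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le\psi'(\|x-\bar x\|)-\psi'(\tau\|x-\bar x\|)
\end{equation}
for all $x\in B(\bar x,R)$ and $\tau\in[0,1]$.
\end{definition}

Condition \eqref{eq:radial} is the case $\psi(t)=Kt^2/2-t$, and it implies \eqref{eq:maj} whenever $\psi''\ge K$.

Given a Hilbert space $X$ and $K,r>0$, let $\mathcal F(X,K,r)$ be the class of $C^1$ functions $f:X\to\R$ with the following two properties.
\begin{itemize}
\item[{\bf a)}] The zero set $Z_f$ is a hyperplane, and $|f(x)|\ge d(x,Z_f)/2$ and $\|f'(x)\|\ge1/2$ for all $x$.
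\item[{\bf b)}] There is $\bar x\in Z_f$ with $\|\bar x\|<r$ and $\|f'(\bar x)\|=1$ such that \eqref{eq:radial} holds on $X$ with $\lambda=1$.
\end{itemize}
By Remark~\ref{rem:mr}, the equation $f(x)=0$ is then metrically regular at $\bar x$ with modulus $1$ and radius $\infty$. Our main result is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0>0$ with this property. Let $X$ be a separable Hilbert space and let $K,r>0$ satisfy $Kr\le1$. In each case below there is a random function $f\in\mathcal F(X,K,r)$ such that the conclusion holds for every method started at $x_0=0$.
\begin{itemize}
\item[{\bf i)}] Let $\dim X\ge2$. Then the inequality
\[
K\,d(x_k,Z_f)\ge\left(c_0Kr/k^{20}\right)^{24k}
\]
holds for all $k\ge1$ with probability at least $1/2$. Almost surely it holds for all large $k$.
\item[{\bf ii)}] Let $k\ge1$ be given and $\dim X\ge1+3\log_2(9k)$. Then $K\,d(x_k,Z_f)\ge(c_0Kr)^{24k}$ with probability at least $1/2$.
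\item[{\bf iii)}] Let $\dim X=\infty$, and let positive numbers $\varepsilon_k$ with $\varepsilon_k^{1/k}\to0$ be given. Then, almost surely, $d(x_k,Z_f)\ge\varepsilon_k$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{remark}
Convergence of order $p>1$ requires $d(x_k,Z_f)=O(q^{p^k})$ for some $q<1$, which {\bf i} excludes. By {\bf a}, the same applies to the residuals. The law of $f$ does not depend on the method, so a single function on $\R^2$ defeats any given countable family of deterministic methods.
\end{remark}

\begin{remark}
For $f\in\mathcal F(X,K,r)$ we have $|E_f(x,\bar x)|\le K\|x-\bar x\|^2/2$, and so
\[
d(\bar x,N(x))=|E_f(x,\bar x)|/\|f'(x)\|\le K\|x-\bar x\|^2 .
\]
Choosing the point of $N(x_k)$ nearest to $\bar x$ therefore gives a quadratically convergent Newton sequence. The theorem shows that the knowledge of $\bar x$ used in this choice cannot be dispensed with.
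\end{remark}

For comparison we record what short Newton steps achieve. Statements of this type are known \cite{RYLW}. A proof is included in Section~\ref{sec:proof} to provide the constants.

\begin{proposition}\label{pr:upper}
Let $f+F$ be metrically regular at $\bar x$ with modulus $\lambda$ and radius $R$, and let $\psi$ be a majorant with modulus $\lambda$. Suppose that $6r<R$, $b:=\psi'(6r)+1\le1/10$ and $\|x_0-\bar x\|\le r$. Then at every step one can choose $x_{k+1}\in N(x_k)$ with $\|x_{k+1}-x_k\|\le2d(x_k,N(x_k))$. Every such sequence converges to a solution $x_*$ of \eqref{eq:ge}, and
\[
\|x_k-x_*\|\le5r(5b)^k,\qquad \|x_k-x_*\|^{1/k}\to0 .
\]
\end{proposition}

\begin{remark}
Under \eqref{eq:radial} with $Kr\le1/60$, the bound is $5r(30Kr)^k$. Combine this with {\bf ii}. In infinite dimension, the number of evaluations needed on $\mathcal F(X,K,r)$ to ensure $K\,d(x_k,Z_f)\le\varepsilon$ with probability above $1/2$ has order exactly $\log(1/\varepsilon)/\log(1/(Kr))$ as $\varepsilon\to0$. The proposition also shows that the hypothesis $\varepsilon_k^{1/k}\to0$ in {\bf iii} cannot be weakened.
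\end{remark}

\subsection{Preliminary results}\label{sec:constr}
The function will be a linear form plus a series of small shifts. Each shift acts on a thin slab around $Z_f$, and a method can discover these nested slabs only a few at a time. Away from $\bar x$, the rays from $\bar x$ meet the slabs at such small angles that \eqref{eq:radial} holds. Near $\bar x$ this fails, so there each shift is spread over a small ball. These balls are hard to find.

The substitution $f\mapsto f(K\,\cdot)/K$ reduces the theorem to the case $K=1$, $r\le1$, which we now assume. Write $X=H\times\R$ as an orthogonal sum, with points $x=(\xi,t)$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $C_0\ge1$ bound $|\chi'|$ and $|\chi''|$. Then $C_0$ also bounds the first two derivatives of $\chi(\|\cdot\|)$ on any Hilbert space. Put $\theta:=1/(40C_0^2)$.

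The construction depends on positive integers $\ell_i$, radii $r_i>0$ and finite sets $P_i\subset H$, for $i\ge1$. With $r_0:=r$, we require
\begin{equation}\label{eq:scheme}
\begin{gathered}
\ell_{i+1}\ge2\ell_i,\qquad r_i\le r_{i-1}/8,\qquad P_i\subset B[0,r_{i-1}/2],\qquad \#P_i\ge\ell_i^3,\\
\|p-p'\|>4r_i\quad\text{for distinct }p,p'\in P_i .
\end{gathered}
\end{equation}
Split the positive integers into consecutive blocks of lengths $\ell_1,\ell_2,\ldots$. Let $i(j)$ be the number of the block containing $j$, and put
\[
\varrho_j:=r_{i(j)},\qquad u_0:=1,\qquad u_j:=\theta\varrho_ju_{j-1}.
\]
Since $\varrho_j\le1$ is nonincreasing,
\begin{equation}\label{eq:u}
u_j\le\theta^j\varrho_j,\qquad u_{j+1}\le\theta\varrho_ju_j\le\theta^{j+1}\varrho_j^2,\qquad j\ge1 .
\end{equation}

Choose signs $\omega_j\in\{-1,1\}$ and points $p_i\in P_i$, all independently and uniformly. Define
\[
t_j:=3\sum_{l=1}^j\omega_lu_{l+1},\qquad \xi_i:=\sum_{l=1}^ip_l,\qquad o_j:=(\xi_{i(j)},t_{j-1}),\qquad \bar x=(\bar\xi,\bar t):=(\lim\xi_i,\lim t_j).
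\]
Summing geometric series gives
\begin{equation}\label{eq:close}
|\bar t-t_{j-1}|\le u_j/10,\qquad \|\bar\xi-\xi_i\|\le4r_i/7,\qquad \|\bar x-o_j\|\le2\varrho_j/3,\qquad\|\bar x\|<r .
\end{equation}

The slab $S_j:=\{x:|t-t_{j-1}|\le2u_j\}$ depends only on $\omega_1,\ldots,\omega_{j-1}$. On $S_{j+1}$ we have $|t-t_{j-1}|\le5u_{j+1}<u_j$, so the slabs are nested. The two values of $\omega_j$ give disjoint slabs $S_{j+1}$. Consequently,
\begin{equation}\label{eq:tree}
\text{distinct strings }(\omega_1,\ldots,\omega_j)\text{ give disjoint slabs }S_{j+1}.
\end{equation}
Finally, set
\[
s_j(x):=\chi\!\left(\frac{|t-t_{j-1}|}{u_j}\right),\qquad g_j(x):=\chi\!\left(\frac{\|x-o_j\|}{\varrho_j}\right),\qquad w_j:=1-(1-s_j)(1-g_j),
\]
\begin{equation}\label{eq:f}
f(x):=t-3\sum_{j\ge1}\omega_ju_{j+1}w_j(x).
\end{equation}

\begin{lemma}\label{lem:class}
For every choice of the $\omega_j$ and $p_i$, the function \eqref{eq:f} belongs to $\mathcal F(X,1,r)$, and $Z_f=\{x:t=\bar t\}$.
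\end{lemma}
\begin{proof}
The derivatives of $s_j$ vanish outside $S_j\setminus S_{j+1}$. Hence at any point they are nonzero for at most one $j$. We have $\nabla w_j=(1-s_j)\nabla g_j+(1-g_j)\nabla s_j$, and by \eqref{eq:u},
\[
3u_{j+1}\|\nabla g_j\|\le3C_0\theta^{j+1},\qquad 3u_{j+1}\|\nabla s_j\|\le3C_0\theta\varrho_j .
\]
The first bound is summable and the second tends to zero. So the differentiated series converges uniformly, $f$ is $C^1$, and $\|\nabla f-(0,1)\|\le6C_0\theta\le1/2$.

On the hyperplane $t=\bar t$, \eqref{eq:close} gives $s_j=1$ and $\nabla s_j=0$. Thus $w_j=1$ and $\nabla w_j=0$ there, and so $f=0$ and $\nabla f=(0,1)$. Since $\partial f/\partial t\ge1/2$ everywhere, this hyperplane is $Z_f$ and {\bf a} holds. Also $\|f'(\bar x)\|=1$, and \eqref{eq:radial} is trivial for $x\in Z_f$.

Off $Z_f$ the series is locally finite, so $f$ is smooth there. Let $x\notin Z_f$ and $e:=x-\bar x$. We estimate $f''(x)e$ from
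\[
w_j''=(1-s_j)g_j''-(\nabla s_j\otimes\nabla g_j+\nabla g_j\otimes\nabla s_j)+(1-g_j)s_j'' .
\]
By \eqref{eq:u}, the first terms contribute at most $\sum_j3C_0u_{j+1}\varrho_j^{-2}\|e\|\le3C_0\theta\|e\|$. The middle term occurs for at most one $j$, and contributes at most $6C_0^2u_{j+1}(u_j\varrho_j)^{-1}\|e\|\le6C_0^2\theta\|e\|$.

The last term also occurs for at most one $j$, and only if $x\in S_j$ and $\|x-o_j\|>\varrho_j$. Then \eqref{eq:close} gives $|t-\bar t|\le3u_j$ and $\|e\|\ge\varrho_j/3$. As $s_j$ depends on $t$ alone, this term contributes at most
\[
3u_{j+1}\,C_0u_j^{-2}\,|t-\bar t|\le9C_0\theta\varrho_j\le27C_0\theta\|e\| .
\]
Altogether $\|f''(x)e\|\le36C_0^2\theta\|e\|\le\|e\|$. Applying this at the points $\bar x+se\notin Z_f$ gives $\|f''(\bar x+se)e\|\le\|e\|$ for $0<s\le1$. Integration over $[\tau,1]$ yields \eqref{eq:radial} for $\tau>0$, and continuity of $f'$ gives it for $\tau=0$.
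\end{proof}

The next lemma bounds the progress that a method can make with $k$ evaluations.

\begin{lemma}\label{lem:prob}
Let $k\ge1$, and let $i$ be the least index with $\ell_i>8k$. For every method,
\[
\mathbb P\left[\,d(x_k,Z_f)<(\theta r_i)^{24k}\right]\le5^{-k}+\frac1{512k^2}.
\]
\end{lemma}
\begin{proof}
Put $J:=\ell_1+\dots+\ell_{i-1}$ and $n:=J+8k$. Then $J<16k$, so $n+1\le24k$. Also $n+1$ lies in block $i$, so $u_{n+1}\ge(\theta r_i)^{24k}$. By \eqref{eq:close}, every point outside $S_{n+1}$ is at distance at least $u_{n+1}$ from $Z_f$. It therefore suffices to bound the probability that $x_k\in S_{n+1}$.

Condition on the seed, on $p_1,\ldots,p_{i-1}$ and on $\omega_1,\ldots,\omega_J$. The function
\[
\tilde f(x):=t-3\sum_{j=1}^J\omega_ju_{j+1}w_j(x)-3\sum_{j=J+1}^n\omega_ju_{j+1}s_j(x)
\]
then depends only on the string $\omega:=(\omega_{J+1},\ldots,\omega_n)$. Let $z_0,z_1,\ldots$ be the points that the method generates on $\tilde f$.

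By \eqref{eq:scheme}, all $g_j$ with $j>J$ vanish outside $T:=\{x:\|\xi-\xi_i\|\le2r_i\}$. All $s_j$ with $j>n$ vanish outside $S_{n+1}$. Hence $f=\tilde f$ on the open set $X\setminus(T\cup S_{n+1})$. It follows by induction that $x_k=z_k\notin S_{n+1}$, unless one of $z_0,\ldots,z_{k-1}$ lies in $T$ or one of $z_0,\ldots,z_k$ lies in $S_{n+1}$.

The points $z_l$ are independent of $p_i$, and different values of $p_i$ give disjoint sets $T$. So the first exception has probability at most $k/\#P_i\le1/(512k^2)$.

Call $\omega$ bad if the second exception occurs. We count the bad strings by encoding them. For $z\notin S_{n+1}$, define its depth as the least $D\ge J$ with $z\notin S_{D+1}$. Near $z$, the function $\tilde f$ depends only on the signs with index at most $D$. Given a bad string, let $z_l$ be the first point in $S_{n+1}$. Let $D_1<\dots<D_q$ be the successive record values above $J$ among the depths of $z_0,\ldots,z_{l-1}$. Thus $q\le k$ and $J<D_1<\dots<D_q\le n$. The code of $\omega$ is the list $(D_1,\omega_{D_1}),\ldots,(D_q,\omega_{D_q})$.

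The code determines $\omega$. To see this, simulate the method while keeping the signs up to the current record $D$, starting with $D=J$. These signs determine $S_{D+1}$. There are three cases for the current point.
\begin{itemize}
\item It lies outside $S_{D+1}$. Then the evaluation can be carried out with the known signs.
\item It lies in $S_{D+1}$ and the next unused entry of the code is $(D',\omega_{D'})$. Then its depth is $D'$. It lies in $S_{D'}$, which by \eqref{eq:tree} determines the signs before index $D'$. The code supplies $\omega_{D'}$, and the evaluation can again be carried out.
\item It lies in $S_{D+1}$ and no entry is left. Then it is $z_l\in S_{n+1}$, and \eqref{eq:tree} determines all of $\omega$.
\end{itemize}
The number of bad strings is therefore at most
\[
\sum_{q\le k}\binom{8k}{q}2^q\le8^k\sum_{q\le8k}\binom{8k}{q}4^{-q}=8^k(5/4)^{8k}.
\]
Dividing by $2^{8k}$ gives a probability of at most $\big(8\,(5/8)^8\big)^k<5^{-k}$.
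\end{proof}

\subsection{Proof of Theorem~\ref{th:main} and Proposition~\ref{pr:upper}}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{th:main}]
We keep the normalization $K=1$ and take $c_0:=8^{-20}\theta$. The bounds in Lemma~\ref{lem:prob} have sum less than $1/2$. Hence, with $i$ depending on $k$ as in that lemma,
\begin{equation}\label{eq:lb}
d(x_k,Z_f)\ge(\theta r_i)^{24k}
\end{equation}
holds for all $k\ge1$ with probability at least $1/2$. By the Borel--Cantelli lemma, it holds almost surely for all large $k$. In view of Lemma~\ref{lem:class}, it remains to choose data satisfying \eqref{eq:scheme}.

For {\bf i}, fix a unit vector $e\in H$, and take $\ell_1:=4$ and
\begin{equation}\label{eq:line}
\ell_{i+1}:=\ell_i^2,\qquad r_i:=r_{i-1}/\ell_i^5,\qquad P_i:=\{5lr_ie:\ l=1,\ldots,\ell_i^3\}.
\end{equation}
These satisfy \eqref{eq:scheme}. Since $\ell_1\cdots\ell_i\le\ell_i^2$, we have $r_i\ge r\ell_i^{-10}$. The index $i$ attached to $k$ is at least $2$, so $\ell_i=\ell_{i-1}^2\le(8k)^2$. Thus $\theta r_i\ge c_0r/k^{20}$, and \eqref{eq:lb} gives the claim.

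For {\bf ii}, take $\ell_1:=9k$ and $r_1:=r/20$. Choose a subspace of $H$ of finite dimension $n$ with $2^n\ge(9k)^3$. In its ball $B[0,r/2]$, let $P_1$ be a maximal set with mutual distances at least $r/4$. Comparing volumes gives $\#P_1\ge2^n$. Define the remaining data by \eqref{eq:line}. The index attached to $k$ is $1$, and $\theta r_1\ge c_0r$.

For {\bf iii}, let $\{e_l\}$ be orthonormal in $H$, and take $r_i:=8^{-i}r$ and $P_i:=\{r_{i-1}e_l/2:\ 1\le l\le\ell_i^3\}$. Since $\varepsilon_k^{1/k}\to0$, we can choose the $\ell_i$, with $\ell_{i+1}\ge2\ell_i$, so large that $\varepsilon_k\le(\theta r_{i+1})^{24k}$ whenever $8k\ge\ell_i$. Then \eqref{eq:scheme} holds. If $8k\ge\ell_1$, the index $i$ attached to $k$ satisfies $8k\ge\ell_{i-1}$, so the right side of \eqref{eq:lb} is at least $\varepsilon_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
By \eqref{eq:maj}, we have $\lambda\|f'(\cdot)-f'(\bar x)\|\le b$ on $B(\bar x,6r)$ and $\lambda\|E_f(x_0,\bar x)\|\le br$. Lemma~\ref{lem:graves} with $z=\bar x$, together with \eqref{eq:incl}, gives $d(\bar x,N(x_0))\le r/9$. So $x_1$ exists and, writing $d_k:=\|x_{k+1}-x_k\|$, we have $d_0\le20r/9$.

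Suppose that $x_1,\ldots,x_k$ exist and that each step so far is at most half the preceding one. These points lie in $B(\bar x,6r)$, because $r+2d_0<6r$. Hence $\lambda\|E_f(x_{k-1},x_k)\|\le2bd_{k-1}$. Lemma~\ref{lem:graves} applies with $x=z=x_k$ and $\delta\le d_{k-1}/4$. As $N(x_k)$ is closed, $x_{k+1}$ exists, and
\[
d_k\le\frac{2\lambda\|E_f(x_{k-1},x_k)\|}{1-b}\le5b\,d_{k-1}\le\frac{d_{k-1}}2 .
\]
Thus $\{x_k\}$ has a limit $x_*\in B(\bar x,6r)$, and $\|x_k-x_*\|\le2d_k\le5r(5b)^k$. It solves \eqref{eq:ge}, by \eqref{eq:incl} and closedness of $\gph F$. Continuity of $f'$ at $x_*$ gives $\|E_f(x_{k-1},x_k)\|=o(d_{k-1})$. So $d_k=o(d_{k-1})$, which proves the last claim.
\end{proof}

\section{The optimal radius under a Lipschitz condition}\label{sec:lip}
We now assume that $f'$ is Lipschitz continuous, which restores the quadratic rate, and turn to the radius. Given $\lambda,K>0$, call the problem \eqref{eq:ge} with solution $\bar x$ \emph{admissible} if the following conditions hold.
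\begin{itemize}
\item[{\bf h1)}] $X$ is a Hilbert space, $Y$ is reflexive, and $\gph F$ is closed and convex.
\item[{\bf h2)}] $f+F$ is metrically regular at $\bar x$ with modulus $\lambda$ and radius $2/K$.
\item[{\bf h3)}] $\lambda\|f'(x)-f'(z)\|\le K\|x-z\|$ for all $x,z\in B(\bar x,2/K)$.
\end{itemize}

\begin{theorem}\label{th:lip}
Let $\lambda,K,r>0$.
\begin{itemize}
\item[{\bf i)}] Suppose that $Kr<1/\sqrt2$, and put $m:=\lceil12/(1-2K^2r^2)\rceil$. For every admissible problem and every $x_0\in B[\bar x,r]$, the algorithm below converges R-quadratically to a solution. For each $\varepsilon\in(0,1/4]$, it produces a point $x$ with $\lambda K\,d(0,f(x)+F(x))\le\varepsilon$ within
\[
16m^7+m^2\log_2\log_2(1/\varepsilon)
\]
evaluations.
\item[{\bf ii)}] Suppose that $Kr>1/\sqrt2$. Put $\alpha:=1-(\sqrt2Kr)^{-1/2}$ and $\varepsilon_0:=(\sqrt2Kr-1)/4$. Let $X=\R^{n+1}$ be Euclidean, with $n\ge2$, and let $Y=\R$ and $F\equiv\{0\}$. There are a point $x_0$ and a random admissible $f:X\to\R$ with $\|x_0-\bar x\|=r$ such that, for every method and every $k$,
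\[
\mathbb P\Big[\min_{j\le k}\lambda K|f(x_j)|<\varepsilon_0\Big]\le k\,e^{-n\alpha^2/2}.
\]
\end{itemize}
\end{theorem}

Multiplying the norm of $X$ by $K$ and that of $Y$ by $\lambda K$, we assume from now on that $\lambda=K=1$. Then $\|E_f(x,z)\|\le\|z-x\|^2/2$ on $B(\bar x,2)$. For part {\bf i}, set
\[
\eta:=\frac1m,\qquad \sigma:=\frac{\eta^4}{16},\qquad \phi(x):=d(0,f(x)+F(x)),\qquad V(\beta):=\frac{\beta}{4(1+\beta)} ,
\]
and note that
\begin{equation}\label{eq:gap}
\tfrac12-r^2\ge6\eta .
\end{equation}

The algorithm lowers a penalty parameter $\beta$ while keeping $\phi(x)+\frac\beta2\|x-c\|^2$ below $V(\beta)$, where $c$ is a center. We will show that every failure reveals a direction in which $c$ can be moved closer to $\bar x$. Initially $c:=x_0$. To \emph{restart at} $c'$ means to set $c:=c'$ and return to Step~1.

\medskip\noindent
{\bf Step 1.} Let $x$ be the projection of $c$ onto $Q:=\{z:\ d(0,L_f(c,z))\le r^2/2\}$. If $\|x-c\|>\eta$, restart at $x$.

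\medskip\noindent
{\bf Step 2.} For $\beta=m-\sigma,\ m-2\sigma,\ \ldots,\ \eta^2$, find a minimizer $(z,y)$ and the optimal value $M$ of
\begin{equation}\label{eq:sub}
\min_{(z,y)\in\gph F}\ \|f(x)+f'(x)(z-x)+y\|+\tfrac12\|z-x\|^2+\tfrac\beta2\|z-c\|^2 .
\end{equation}
If $M\le V(\beta)$, set $x:=z$ and continue. Otherwise restart at $c+\eta(\beta-1)(x-c)$.

\medskip\noindent
{\bf Step 3.} Put $z_0:=x$. For $j=0,1,\ldots$, test whether $d(z_j,N(z_j))\le\eta\,2^{-2^j}$. If so, let $z_{j+1}$ be the projection of $z_j$ onto $N(z_j)$. Otherwise restart at $c+\eta(c-x)$.

\medskip
The sets $Q$ and $N(z_j)$ are closed and convex, and \eqref{eq:sub} has a minimizer. This follows from {\bf h1}, since $\gph F$ is weakly closed, bounded sequences in $X\times Y$ have weakly convergent subsequences, and the objective in \eqref{eq:sub} is convex, continuous and coercive.

\subsection{Preliminary results}
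We begin with a one-parameter combination of the two-point inequalities of \cite{Wells, LeGruyer}.

\begin{lemma}\label{lem:two}
Let $h:B(\bar x,2)\to\R$ have a $1$-Lipschitz gradient. Let $x\in B(\bar x,2)$, $p:=\nabla h(x)$ and $\beta>0$. Then
\[
\|\nabla h(\bar x)\|^2\le(1+\beta)\|x-\bar x+p\|^2+\Big(\frac2\beta-\beta\Big)\|p\|^2-2\beta\big(h(x)-h(\bar x)\big).
\]
\end{lemma}
\begin{proof}
Put $e:=x-\bar x$, $\Delta:=p-\nabla h(\bar x)$ and $\gamma:=h(\bar x)-h(x)+\ip pe$. For $\|a\|<2$, compare the lower Taylor bound for $h(\bar x+a)$ based at $x$ with the upper bound based at $\bar x$. This gives
\[
\gamma\ge\ip\Delta a-\tfrac12\|a\|^2-\tfrac12\|a-e\|^2 .
\]
We may take $a=(e+\Delta)/2$, since $\|\Delta\|\le\|e\|$. Doing the same for $-h$, we obtain
\[
\|\Delta+e\|^2\le2\|e\|^2+4\gamma,\qquad \|\Delta-e\|^2\le2\|e\|^2-4\gamma .
\]
Adding these with weights $(1+\beta)/2$ and $1/2$ yields
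\[
2\beta\gamma\ge(1+\beta/2)(\|\Delta\|^2-\|e\|^2)+\beta\ip\Delta e .
\]
The right side of the claimed inequality minus its left side equals
\[
(1+\beta)\|e\|^2+2\ip ep+(1+2/\beta)\|p\|^2+2\beta\gamma-\|p-\Delta\|^2 .
\]
By the preceding bound, this is at least $\frac\beta2\|e+\Delta+2p/\beta\|^2\ge0$.
\end{proof}

The next lemma treats a failure in Step~2. It is where the constant $1/\sqrt2$ enters.

\begin{lemma}\label{lem:cut}
Let $\|c-\bar x\|\le r$, $\beta\ge\eta^2$ and
\begin{equation}\label{eq:inv}
\phi(x)+\tfrac{\beta+\sigma}2\|x-c\|^2\le V(\beta+\sigma).
\end{equation}
Suppose that the optimal value of \eqref{eq:sub} satisfies $M>V(\beta)$. Then $q:=(\beta-1)(x-c)$ satisfies $\|q\|^2\le1/2$ and $\ip q{\bar x-c}\ge\eta$.
\end{lemma}
\begin{proof}
Let $(z,y)$ be a minimizer, and put
\[
s:=x-c,\qquad v:=\bar x-c,\qquad \zeta:=z-x,\qquad \rho:=\|f(x)+f'(x)\zeta+y\| .
\]
By the optimality condition for \eqref{eq:sub}, there is $y^*\in Y^*$ with $\|y^*\|\le1$ and $\ip{y^*}{f(x)+f'(x)\zeta+y}=\rho$ such that the vector $x^*:=-f'(x)^*y^*-\zeta-\beta(s+\zeta)$ satisfies
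\begin{equation}\label{eq:normal}
\ip{x^*}{z'-z}\le\ip{y^*}{y'-y},\qquad (z',y')\in\gph F .
\end{equation}
Define $h(\cdot):=\ip{y^*}{f(\cdot)+y}+\ip{x^*}{\cdot-z}$. Its gradient is $1$-Lipschitz on $B(\bar x,2)$, and $h\le\phi$ by \eqref{eq:normal}. In particular $h(\bar x)\le0$. With $w:=-(1+\beta)\zeta$, we have $\nabla h(x)=w-\beta s$ and $h(x)+\ip{\nabla h(x)}\zeta=\rho$. Therefore
\begin{equation}\label{eq:M}
V(\beta)<M=h(x)+\tfrac\beta2\|s\|^2-\tfrac{1+\beta}2\|\zeta\|^2 .
\end{equation}
Combining this with \eqref{eq:inv} and $h(x)\le\phi(x)$ gives $M<1/4$ and
\[
(1+\beta)\|\zeta\|^2+\sigma\|s\|^2\le2\big(V(\beta+\sigma)-V(\beta)\big)\le\frac{\sigma}{2(1+\beta)^2}.
\]
Hence
\begin{equation}\label{eq:small}
\|s\|\le\frac1{\sqrt2(1+\beta)},\qquad \|\zeta\|\le\frac{\sqrt\sigma}{\sqrt2(1+\beta)},\qquad \|w\|\le\sqrt\sigma=\frac{\eta^2}4\le\frac\beta4 .
\end{equation}
The first of these bounds gives $\|q\|^2\le1/2$.

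We claim that $\|\nabla h(\bar x)\|\ge1$. Since $\rho=M-\frac12\|\zeta\|^2-\frac\beta2\|s+\zeta\|^2$, it follows from \eqref{eq:small} that
\[
4(1+\beta)^2\rho>\beta(1+\beta)-\sigma-\beta(1+\sqrt\sigma)^2\ge\beta^2-\sigma-3\beta\sqrt\sigma>0 .
\]
Thus $\rho>0$, which forces $\|y^*\|=1$. Next, $\|z-\bar x\|\le\|\zeta\|+\|s\|+\|v\|<3/2$. The point $u:=f(\bar x)+f'(\bar x)(z-\bar x)+y$ belongs to $L_f(\bar x,z)$, and
\[
\|u\|\le\rho+\|E_f(x,z)\|+\|E_f(\bar x,z)\|\le M+9/8<2 .
\]
By \eqref{eq:normal}, we have $\ip{\nabla h(\bar x)}{z'-z}\le\ip{y^*}{u'-u}$ whenever $u'\in L_f(\bar x,z')$. Take $u'=u-\tau a$, where $a\in Y$ is a unit vector and $\tau>0$ is small. By {\bf h2}, the set of corresponding points $z'$ is at distance at most $\tau$ from $z$. Hence $\ip{y^*}a\le\|\nabla h(\bar x)\|$, and the claim follows.

Now apply Lemma~\ref{lem:two}. We have $x-\bar x+\nabla h(x)=w-q-v$. Using $h(\bar x)\le0$ and \eqref{eq:M}, we get
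\begin{equation}\label{eq:key}
1\le(1+\beta)\|q+v-w\|^2+\Big(\frac2\beta-\beta\Big)\|w-\beta s\|^2+\beta^2\|s\|^2-\frac{\beta^2}{2(1+\beta)} .
\end{equation}
Expand the squares, and note that $(1+\beta)(\beta-1)^2+2\beta-\beta^3+\beta^2=1+\beta$. By \eqref{eq:small}, the terms free of $w$ add up to
\[
(1+\beta)\big(\|v\|^2+2\ip qv+\|s\|^2\big)-\frac{\beta^2}{2(1+\beta)}\le(1+\beta)\big(r^2+2\ip qv\big)+\frac{1-\beta}2 .
\]
The remaining terms add up to
\[
-2\ip w{s+(1+\beta)v}+\Big(1+\frac2\beta\Big)\|w\|^2\le(1+\beta)\Big(3\|w\|+\frac{\|w\|}2\Big)\le(1+\beta)\eta .
\]
Insert both bounds in \eqref{eq:key}, subtract $(1-\beta)/2$ and divide by $1+\beta$. The result is $1/2\le r^2+2\ip qv+\eta$. By \eqref{eq:gap}, $\ip qv\ge\eta$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that Step~1 is entered with $\|c-\bar x\|\le r$. Until the next restart, all steps are well defined and all evaluations take place in $B(\bar x,3/2)$. If a restart at $c'$ occurs, then $\|c'-\bar x\|^2\le\|c-\bar x\|^2-\eta^2$.
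\end{lemma}
\begin{proof}
By \eqref{eq:incl}, $\bar x\in Q$. So the projection in Step~1 satisfies $\|x-\bar x\|^2\le\|c-\bar x\|^2-\|x-c\|^2$, which settles a restart in that step. If there is none, then \eqref{eq:gap} gives
\[
\phi(x)+\frac m2\|x-c\|^2\le\frac{r^2+\eta^2+\eta}2\le\frac{1-4\eta}4\le V(m).
\]
Thus \eqref{eq:inv} holds for the first value of $\beta$.

If $M\le V(\beta)$ in Step~2, then $\|z-c\|^2\le2V(\beta)/\beta\le1/2$. So $\|z-\bar x\|<\sqrt2$, and $\phi(z)+\frac\beta2\|z-c\|^2\le M\le V(\beta)$. Hence \eqref{eq:inv} holds throughout Step~2, and Lemma~\ref{lem:cut} applies to a restart there.

On entering Step~3 we have $\phi(x)\le V(\eta^2)<\eta^2/4$ and $\|x-c\|^2\le1/2$. All accepted points $z_j$ lie within $\eta\sum_l2^{-2^l}<\eta\le1/12$ of $x$, and hence in $B(\bar x,3/2)$. Suppose that $\|x-\bar x\|\le1-2\eta$. Then Lemma~\ref{lem:graves} applies at each $z_j$ with $b=1-\eta$. Together with \eqref{eq:incl}, it gives
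\[
d(z_0,N(z_0))\le\frac\eta4,\qquad d(z_{j+1},N(z_{j+1}))\le\frac{\|z_{j+1}-z_j\|^2}{2\eta}\le\eta\,2^{-2^{j+1}} ,
\]
so no restart occurs. A restart in Step~3 therefore implies $\|x-\bar x\|^2>1-4\eta$. In that case $q:=c-x$ satisfies
\[
2\ip q{\bar x-c}=\|x-\bar x\|^2-\|q\|^2-\|\bar x-c\|^2\ge\tfrac12-r^2-4\eta\ge2\eta .
\]

In both Step~2 and Step~3, then, $c'=c+\eta q$ with $\|q\|^2\le1/2$ and $\ip q{\bar x-c}\ge\eta$. Hence $\|c'-\bar x\|^2\le\|c-\bar x\|^2-2\eta^2+\eta^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lip}}
\begin{proof}
For {\bf i}, Lemma~\ref{lem:round} shows that every center lies in $B[\bar x,r]$ and that there are at most $r^2m^2\le m^2/2$ restarts. After the last one, Step~3 runs forever with $\|z_{j+1}-z_j\|\le\eta2^{-2^j}$. So $\{z_j\}$ converges R-quadratically. Its limit solves \eqref{eq:ge}, by \eqref{eq:incl} and closedness of $\gph F$.

In any pass through the algorithm, Step~1 uses one evaluation and Step~2 at most $16(m^5-m^2)$. If Step~3 survives $j\ge1$ evaluations, then $\phi(z_j)\le\|z_j-z_{j-1}\|^2/2\le2^{-2^j}$. So within $16m^5+\log_2\log_2(1/\varepsilon)$ evaluations, each pass either restarts or produces a point with $\phi\le\varepsilon$. There are at most $m^2$ passes, which gives the bound.

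For {\bf ii}, write $x=(\xi,t)\in\R^n\times\R$ and take $x_0:=(0,1/\sqrt2)$. Let $u$ be uniformly distributed on the unit sphere of $\R^n$, and define
\[
g(\xi):=\ip u\xi-\alpha\|\xi\|,\qquad f(x):=\tfrac12\max\{g(\xi),0\}^2-\tfrac12t^2-\varepsilon_0,\qquad \bar x:=(ru,1/\sqrt2).
\]
Since $(1-\alpha)^2r=1/\sqrt2$, we have $f(\bar x)=0$ and $\nabla f(\bar x)=(u,-1)/\sqrt2$. This is a unit vector, so {\bf h2} holds by Remark~\ref{rem:mr}. Also $\|x_0-\bar x\|=r$.

On the open convex cone $\{g>0\}$, with $\hat\xi:=\xi/\|\xi\|$, the Hessian of $g^2/2$ is
\[
\nabla g\otimes\nabla g-\frac{\alpha g}{\|\xi\|}\,(I-\hat\xi\otimes\hat\xi).
\]
There $\|\nabla g\|^2=1-2\alpha\ip u{\hat\xi}+\alpha^2\le1$ and $0<\alpha g/\|\xi\|\le1$. The Hessian is thus a difference of two positive semidefinite operators of norm at most $1$, and so it has norm at most $1$. The gradient of $\max\{g,0\}^2/2$ is continuous and vanishes off the cone. Hence $\nabla f$ is $1$-Lipschitz on $X$, and the problem is admissible.

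Where $g(\xi)\le0$, the value and gradient of $f$ agree with those of $\tilde f(x):=-t^2/2-\varepsilon_0$, and $|f|\ge\varepsilon_0$. This is the case at $x_0$. The points generated by the method on $\tilde f$ are independent of $u$. For a fixed unit vector $\hat\xi$, the spherical cap estimate \cite{Tkocz} states that $\mathbb P[\ip u{\hat\xi}\ge\alpha]\le e^{-n\alpha^2/2}$. So, except with probability at most $ke^{-n\alpha^2/2}$, all of these points up to index $k$ have $g\le0$. They then coincide with the points generated on $f$, and $|f|\ge\varepsilon_0$ at each of them.
\end{proof}

\section{Final remarks}\label{sec:final}
Under strong regularity, the majorant condition \eqref{eq:radial} gives the same local rate as the Lipschitz condition \cite{FS}. Under metric regularity the two conditions differ for every method, because a method cannot locate the one solution around which smoothness is assumed. Higher derivatives do not help: the function \eqref{eq:f} is $C^\infty$ off its zero set, and the proof of Lemma~\ref{lem:prob} uses only that an evaluation is local.

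Some questions remain open. In a fixed dimension, and for $Kr\le1/60$, our bounds place the cost of accuracy $\varepsilon$ under \eqref{eq:radial} between the orders $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. We have not closed this gap. Theorem~\ref{th:lip} does not cover the endpoint $Kr=1/\sqrt2$, and the power $m^7$ has not been optimized. Finally, we do not know the optimal radius for dimension-free solution under {\bf h1} and {\bf h2} when {\bf h3} is replaced by \eqref{eq:maj}.

\end{document}
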